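# A Short Proof of Consistency for Subsample AIC-based Model Averaging with Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling makes model averaging affordable for massive datasets. Yu, Wang and Ai (2024) gave rates at which the subsample smoothed AIC estimator approaches its full-data counterpart in generalized linear models. Their proof controls the Hessians and the estimators of all candidate models uniformly. In this paper, we derive the result from one elementary inequality, which we prove in full. The argument gives a single rate that implies both of theirs, and it also yields their theorems on model selection and on the loss. The original proof uses a Kullback–Leibler gap that is not listed among its assumptions. We show by counterexamples that some such condition is needed, and we work under a weaker one. For the estimator and the loss, this condition is vacuous when the candidate set is nested or consists of all subsets.

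**Keywords:** Big Data, Nonuniform Subsampling, Offset Rademacher Complexity, Smoothed AIC

## 1 Introduction

When a dataset is too large for repeated model fitting, one can fit on a subsample. The subsample may be chosen to resemble the full data (Mak and Joseph, 2018) or to be informative for a given model (Wang et al., 2018; Ai et al., 2021). If several models are plausible, their fits can be combined with the smoothed AIC (S-AIC) weights of Buckland et al. (1997). See Wang et al. (2019) for the full-data theory of these weights in fixed dimension.

Yu, Wang and Ai (2024), hereafter YWA, combined the two techniques for generalized linear models of diverging dimension. We regard their Theorem 4, on the distance between the subsample and full-data S-AIC estimators, as their main theorem. Their Theorem 1 excludes underfitted models, and their Theorem 3 compares losses. The only proofs we know are the original ones, which have three stages. Firstly, the weighted Hessians are shown to concentrate uniformly over the candidate set. Secondly, Taylor expansions and maximal inequalities give a rate for each candidate estimator, and then a uniform rate. Thirdly, these rates are transferred to the likelihoods and the weights, in two regimes according to the number of models.

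We avoid all three stages by comparing both likelihoods with the population likelihood around one point, the best population parameter. A model far from that point has a low likelihood and hence a low weight, so its estimator need not be accurate. The comparison follows from Lemma S.1, proved by symmetrizing and completing a square. It uses no Hessian concentration, third derivative, covering argument or maximal inequality over models.

The tools are known. Localization by a quadratic offset is the method of Liang et al. (2015), extended by Vijaykumar (2021) and Kanade et al. (2022). The contraction principle is in Ledoux and Talagrand (1991), and we use the form and proof of Meir and Zhang (2003). Mai et al. (2021) and Alishahi and Phillips (2024) apply contraction to importance sampling. The entropy bound for exponential weights follows Leung and Barron (2006). Our contribution is to reduce YWA's theorems to these tools.

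One qualification is necessary. YWA's proof of their Theorem 1 and their equation (S.53) use a positive constant separating the underfitted models from the best model. Their listed assumptions do not supply this constant, and without a condition of this kind all three theorems are false. We prove their full conclusions under a condition implied by that gap. If some candidate model contains all the others, we obtain their Theorems 3 and 4 with no added condition.

Section 2 gives the setup and the basic inequality. Section 3 treats the subsample AIC, and Section 4 treats the averaged estimator and its loss. Section 5 gives the counterexamples, on which no other result depends. All proofs are in the Supplementary Material below.

## 2 Preliminaries

### 2.1 Model Setup and Notations

Let $\mathcal F_n=\{(y_i,x_i)\}_{i=1}^n$ consist of independent copies of $(y,x)\in\mathbb R\times\mathbb R^q$, with $q\ge2$. The law of $(y,x)$, the dimension $q$ and the candidate set may change with $n$. The working density is $h(y)\exp\{y\theta-\psi(\theta)\}$ with $\theta=\beta^{\mathrm T}x$. Put

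$$f_\beta(y,x)=y\beta^{\mathrm T}x-\psi(\beta^{\mathrm T}x),\qquad \ell(\beta)=\frac1n\sum_{i=1}^nf_\beta(y_i,x_i),\qquad \bar\ell(\beta)=E\ell(\beta).$$

The candidate models $\mathcal M_1,\dots,\mathcal M_m$ use distinct, nonempty, nonrandom sets $S_1,\dots,S_m$ of covariates. Let $q_k=|S_k|$ and $q_{(L)}=\max_kq_k$, and write $x_J$ for the subvector of $x$ indexed by $J$. For a constant $C$, let

$$\Lambda_k=\{\beta\in\mathbb R^q:\operatorname{supp}\beta\subseteq S_k,\ \|\beta\|\le C\},\qquad K=\operatorname{conv}\bigcup_k\Lambda_k.$$

The best model $\mathcal M_B$ is the one with the fewest parameters among those maximizing $\max_{\Lambda_k}\bar\ell$. As in YWA, it is taken to be unique. Let $\beta_0$ maximize $\bar\ell$ on $\Lambda_B$. The underfitted models form the set $\mathcal U=\{k:S_k\not\supseteq S_B\}$, and $m_c=|\mathcal U^c|$. Finally, let

$$D=\bigcup_kS_k,\quad d=|D|,\qquad S=\bigcup_{k\in\mathcal U^c}S_k,\quad s=|S|.$$

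### 2.2 General Subsampling Framework

The sampling probabilities $\pi_i>0$ may depend on $\mathcal F_n$ and on a pilot sample. Given $(\mathcal F_n,\pi)$, draw indices $I_1,\dots,I_r$ independently from $\pi$. With $w_i=1/(n\pi_i)$, define

$$\ell^*(\beta)=\frac1r\sum_{j=1}^rw_{I_j}f_\beta(y_{I_j},x_{I_j}).$$

Limits are taken as $n,r\to\infty$, and $c$ denotes a constant that may change between lines. We write $X=O_{P|\mathcal F_n}(b)$ if, for each $\epsilon>0$, there is a constant $M$ such that $\operatorname{pr}(|X|\ge Mb\mid\mathcal F_n)<\epsilon$ with probability approaching one. This implies $X=O_P(b)$ and is implied by $X=o_P(b)$.

**Assumption 1.** *The parameter space of $\mathcal M_k$ is $\Lambda_k$. The estimators $\hat\beta_k$ and $\tilde\beta_k$ maximize $\ell$ and $\ell^*$ over it, respectively.*

**Assumption 2.** *There is a function $g_1$ with $\dot\psi^6(\beta^{\mathrm T}x)\le g_1(x)$ for all $\beta\in K$. The quantities $Eg_1(x)$, $Ey^6$ and $\sup_{\|u\|=1}E|u^{\mathrm T}x|^6$ are bounded.*

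**Assumption 3.** *Let $A_k(\beta)=n^{-1}\sum_i\ddot\psi(\beta^{\mathrm T}x_i)x_{iS_k}x_{iS_k}^{\mathrm T}$. For a constant $\lambda>0$, with probability approaching one, $A_k(\beta)\succeq\lambda I$ for all $k$ and all $\beta\in\Lambda_k$.*

**Assumption 4.** *Let $G=|y|+g_1^{1/6}(x)$ and $v(J)=n^{-1}\sum_iw_iG_i^2\|x_{iJ}\|^2$. Then $v(J)=O_P(|J|)$ for every nonrandom sequence of sets $J$.*

Assumptions 1–3 follow from YWA's Assumptions 1–3, whose bounds we read as constants free of $n$. Assumption 4 follows from Assumption 2 and Markov's inequality when the $w_i$ are bounded. It also follows from YWA's Assumption 4; see Section S.1.6.

Define the likelihood deficits

$$R(\beta)=\bar\ell(\beta_0)-\bar\ell(\beta),\qquad \hat R(\beta)=\ell(\beta_0)-\ell(\beta),\qquad \tilde R(\beta)=\ell^*(\beta_0)-\ell^*(\beta).$$

The following finite-sample inequality compares them.

**Proposition 1.** *Let Assumptions 1–2 hold, and fix $a>0$ and $J\supseteq S_B$. There are random variables $\hat\eta,\tilde\eta\ge0$ such that, for all $\beta\in K$ supported on $J$,*

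$$|\hat R(\beta)-R(\beta)|\le a\|\beta-\beta_0\|^2+\hat\eta,\qquad |\tilde R(\beta)-\hat R(\beta)|\le a\|\beta-\beta_0\|^2+\tilde\eta,$$

*and*

$$E\hat\eta\le\frac{c|J|}{an},\qquad E(\tilde\eta\mid\mathcal F_n,\pi)\le\frac{2v(J)}{ar}.$$

## 3 Subsample-based Information Criteria

YWA's criterion is

$$\mathrm{AIC}_{\rm sub}(\mathcal M_k)=-2r\ell^*(\tilde\beta_k)+2p_k,\qquad p_k=\operatorname{tr}\{V_kA_k(\hat\beta_k)^{-1}\}+rq_k/n,$$

where $V_k=n^{-1}\sum_iw_i\{y_i-\dot\psi(\hat\beta_k^{\mathrm T}x_i)\}^2x_{iS_k}x_{iS_k}^{\mathrm T}$. The subsample and full-data S-AIC weights are the probability vectors

$$\tilde\omega_k\propto\exp\{r\ell^*(\tilde\beta_k)-p_k\},\qquad \hat\omega_k\propto\exp\{n\ell(\hat\beta_k)-q_k\}.$$

For a set $\mathcal V$ of models, define its Kullback–Leibler gap by $\gamma(\mathcal V)=\min_{k\in\mathcal V}\min_{\Lambda_k}R$, with $\gamma(\emptyset)=\infty$. We call $\mathcal V$ *separated* if

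$$\gamma(\mathcal V)\sqrt{r/d}\to\infty.$$

**Theorem 1.** *Let Assumptions 1–4 hold, let $r=O(n)$, and let $\mathcal V$ be separated. With probability approaching one, no model in $\mathcal V$ minimizes $\mathrm{AIC}_{\rm sub}$, and*

$$\sum_{k\in\mathcal V}(\tilde\omega_k+\hat\omega_k)\le 1/r.$$

## 4 Subsample Smoothed AIC Model Averaging

The estimators to be compared are $\tilde\beta=\sum_k\tilde\omega_k\tilde\beta_k$ and $\hat\beta=\sum_k\hat\omega_k\hat\beta_k$.

### 4.1 The Subsampling Strategy

Given a constant $\rho\in(0,1)$ and an estimate $\check\beta$ for the model with all $q$ covariates, YWA use

$$\pi_i=(1-\rho)\frac{|f_{\check\beta}(y_i,x_i)|}{\sum_l|f_{\check\beta}(y_l,x_l)|}+\frac\rho n. \tag{1}$$

We need only $\pi_i\ge\rho/n$, so $\check\beta$ may come from the full data or from a pilot sample.

### 4.2 Theoretical Properties

Call $\mathcal M_k$ *covered* if some candidate model contains both $S_k$ and $S_B$. Let $\mathcal N$ be the set of models that are not covered. Then $\mathcal N\subseteq\mathcal U$, and $\mathcal N$ is empty if some candidate contains all the others.

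**Theorem 2.** *Let Assumptions 1–3 hold, let $\pi_i\ge\rho/n$ and $r/n\to0$, and let $\mathcal N$ be separated. Then*

$$\sum_k\Big(\tilde\omega_k\|\tilde\beta_k-\beta_0\|^2+\hat\omega_k\|\hat\beta_k-\beta_0\|^2+\hat\omega_k\|\tilde\beta_k-\beta_0\|^2\Big)=O_{P|\mathcal F_n}(s/r). \tag{2}$$

*In particular, $\|\tilde\beta-\hat\beta\|=O_{P|\mathcal F_n}(\sqrt{s/r})$.*

For the loss, suppose as in YWA that $y_i$ is drawn from the exponential family with true natural parameter $\theta_i$. Let

$$\mathcal L(\beta)=\frac1n\sum_i\{y_i\theta_i-\psi(\theta_i)\}-\ell(\beta),\quad \tilde{\mathcal L}(\omega)=\mathcal L\Big(\sum_k\omega_k\tilde\beta_k\Big),\quad \hat{\mathcal L}(\omega)=\mathcal L\Big(\sum_k\omega_k\hat\beta_k\Big).$$

Let $\zeta$ be the infimum of $\hat{\mathcal L}$ over probability vectors.

**Theorem 3.** *Under the conditions of Theorem 2, if $d/(r\zeta^2)\to0$ in probability, then*

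$$\frac{\tilde{\mathcal L}(\tilde\omega)}{\tilde{\mathcal L}(\hat\omega)}\to1\quad\text{and}\quad\frac{\tilde{\mathcal L}(\tilde\omega)}{\hat{\mathcal L}(\hat\omega)}\to1\quad\text{in probability.} \tag{3}$$

We now recover YWA's statements. Put $L=\log^\kappa n$, with $\kappa>0$ fixed. Their Assumption 5 includes the bound

$$\max_iw_i\|x_i\|^6=\sup_{\|u\|=1}\max_iw_i|u^{\mathrm T}x_i|^6=O_P(L). \tag{4}$$

Their Assumption 6 gives the same bound for the probabilities (1).

**Corollary 1.** *Let Assumptions 1–3 and (4) hold. In (a) and (b), suppose that $\pi$ is given by (1), that $r/n\to0$, and that $\liminf\gamma(\mathcal N)>0$.*

*(a) (YWA's Theorem 4.) If $(\log m+q_{(L)}\log q)L^2/r\to0$, then*

$$\|\tilde\beta-\hat\beta\|=O_{P|\mathcal F_n}\Big(\sqrt{m_cq_{(L)}/r}\Big)\quad\text{and}\quad\|\tilde\beta-\hat\beta\|=O_{P|\mathcal F_n}\Big(\sqrt{q_{(L)}L\log(q)/r}\Big).$$

*(b) (YWA's Theorem 3.) If $(\log m+\zeta^{-2}q_{(L)}\log q)L^2/r\to0$ in probability, then (3) holds.*

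*(c) (YWA's Theorem 1.) Suppose that Assumption 4 holds, $r=O(n)$, $\liminf\gamma(\mathcal U)>0$, and the growth condition in (a) holds. Then the conditional probability given $\mathcal F_n$ that $\mathrm{AIC}_{\rm sub}$ selects an underfitted model tends to zero in probability.*

**Remark 1.** The gap used in YWA's proof is $\liminf\gamma(\mathcal U)>0$, which implies every gap condition in the corollary. In (a), both rates hold for every $m_c$, and YWA's restriction $m_cr/(nL\log q)\to0$ is not needed.

## 5 Counterexamples without Separation

In both examples, $q=3$, $C=2$, $S_1=\{1\}$, $S_2=\{2,3\}$ and $r=\lceil\sqrt n\rceil$. Sampling follows (1) with $\|\check\beta\|\le C$. In this section and Section S.2, $x_1,x_2,x_3$ denote the coordinates of $x$, and $x_3$ is a uniform random sign independent of the other variables. The two models have the same divergence from the truth. Thus $\mathcal M_1$, being smaller, is the unique best model, and $\mathcal M_2$ is underfitted.

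### 5.1 A Gaussian Response

Let $x_1,x_2$ be independent uniform signs and let $y\mid x\sim N(x_1+x_2,1)$. This is a tie between non-nested models, whose effect on likelihood ratios is classical (Vuong, 1989; Sin and White, 1996).

### 5.2 A Count Response

The loss requires a more delicate example, in which the law changes with $n$. Take the family $P_\theta(y)\propto\exp(y\theta-y^3)$ on $\{0,1,2,\dots\}$. Put

$$\nu=\lceil\tfrac14\log n\rceil,\qquad \alpha=\nu^{-20},\qquad \tau=3\nu^2+1,$$

and let $\theta_-<\tau<\theta_+$ solve $P_\theta(\nu)=1/2$. For large $n$, generate observations of three types.

| Type | Probability | $(x_1,x_2)$ | True parameter |
|---|---|---|---|
| I | $1-2\alpha$ | $(1,1)$ | $\theta^\circ$ |
| II | $\alpha$ | $(0,0)$ | $1$ |
| III | $\alpha$ | $(\theta_-,\theta_+)$ or $(\theta_+,\theta_-)$, equally likely | $\tau$ |

Here $\theta^\circ$ is chosen so that $E[x_1\{y-\dot\psi(x_1)\}]=0$.

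**Proposition 2.** *The Gaussian example satisfies the listed hypotheses of YWA's Theorems 1 and 4 but neither conclusion. The count example satisfies the listed hypotheses of YWA's Theorem 3, but both limits in (3) fail. Here YWA's requirement that $\hat\beta_k$ be interior is understood to hold almost surely for large $n$.*

## 6 Conclusion

One comparison of likelihoods, with a quadratic offset, gives the rate of the subsample S-AIC estimator, the equivalence of the losses and the exclusion of underfitted models. The rate depends only on the number of covariates in models that contain the best one. We have not reproved YWA's uniform bound for the individual estimators or their distributional results, since the three theorems do not need them. We also leave open whether the loss theorem can fail when the data come from a single law that does not change with $n$.

# Supplementary Material

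## S.1 Proofs

Assumption 2, the mean value theorem and the Cauchy–Schwarz inequality give, for $\beta,\beta'\in K$ and unit vectors $u$,

$$|f_\beta-f_{\beta'}|\le G|x^{\mathrm T}(\beta-\beta')|,\qquad E|Gu^{\mathrm T}x|^3\le c,\qquad |R(\beta)-R(\beta')|\le c\|\beta-\beta'\|. \tag{S.1}$$

### S.1.1 A useful lemma

**Lemma S.1.** *Let $Z_1,\dots,Z_N$ be independent copies of $Z$, and let $T$ be a compact subset of a Euclidean space with $0\in T$. Suppose that $H_0=0$ and $|H_t(z)-H_{t'}(z)|\le|b(z)^{\mathrm T}(t-t')|$ for $t,t'\in T$, where $E\|b(Z)\|^2<\infty$. Then, for every $a>0$,*

$$E\sup_{t\in T}\Big\{\frac1N\sum_iH_t(Z_i)-EH_t(Z)-a\|t\|^2\Big\}\le\frac{E\|b(Z)\|^2}{aN}.$$

*Proof.* Let $Z_i'$ be further independent copies, and let $\varepsilon_i$ be independent uniform signs. By Jensen's inequality and symmetry, the left side is at most

$$E\sup_t\Big\{\frac1N\sum_i\varepsilon_i\{H_t(Z_i)-H_t(Z_i')\}-a\|t\|^2\Big\}\le E\sup_t\Big\{\frac2N\sum_i\varepsilon_iH_t(Z_i)-a\|t\|^2\Big\}.$$

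The last step splits the supremum in two and gives half of the offset to each part.

For bounded functions $U,\varphi$ on $T$ and a uniform sign $\varepsilon$,

$$E\sup_t\{U(t)+\varepsilon\varphi(t)\}=\tfrac12\sup_{t,t'}\{U(t)+U(t')+|\varphi(t)-\varphi(t')|\}.$$

The right side is monotone in the absolute increments of $\varphi$. Conditioning on everything except $\varepsilon_i$, we may therefore replace $H_t(Z_i)$ by $b(Z_i)^{\mathrm T}t$, one index at a time, without decreasing the expectation. With $\xi=N^{-1}\sum_i\varepsilon_ib(Z_i)$, the result is

$$E\sup_t\{2\xi^{\mathrm T}t-a\|t\|^2\}\le\frac{E\|\xi\|^2}{a}=\frac{E\|b(Z)\|^2}{aN}.\qquad\square$$

### S.1.2 Proof of Proposition 1

*Proof.* Let $T=\{\beta-\beta_0:\beta\in K,\ \operatorname{supp}\beta\subseteq J\}$, viewed in $\mathbb R^J$. Apply Lemma S.1 to the full data with $H_t=\pm(f_{\beta_0+t}-f_{\beta_0})$ and $b=Gx_J$. By (S.1), $E\|b\|^2\le c|J|$. Both suprema are nonnegative because $0\in T$; let $\hat\eta$ be their sum.

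For $\tilde\eta$, condition on $(\mathcal F_n,\pi)$ and do the same with the draws $I_j$, multiplying $H_t$ and $b$ by $w_{I_j}$. The conditional second moment of $b$ is then $\sum_i\pi_iw_i^2G_i^2\|x_{iJ}\|^2=v(J)$. $\square$

### S.1.3 Proof of Theorem 1

*Proof.* Proposition 1 with $J=D$ and $a=\sqrt{d/r}$ gives

$$\sup_K\big(|\hat R-R|+|\tilde R-R|\big)=O_P(\sqrt{d/r}). \tag{S.2}$$

Work on the event in Assumption 3. The penalties are nonnegative and $\beta_0\in\Lambda_B$, so

$$\tilde\omega_k\le\frac{\tilde\omega_k}{\tilde\omega_B}\le e^{p_B-r\tilde R(\tilde\beta_k)},\qquad \hat\omega_k\le\frac{\hat\omega_k}{\hat\omega_B}\le e^{q_B-n\hat R(\hat\beta_k)}. \tag{S.3}$$

Since $\operatorname{tr}V_B\le v(S)$ and $q_B\le s$,

$$p_B\le v(S)/\lambda+rs/n=O_P(s). \tag{S.4}$$

None of these three displays uses separation.

Now suppose that $\mathcal V$ is nonempty, and write $\gamma=\gamma(\mathcal V)$. By (S.1), $\gamma$ is bounded. Separation therefore gives $d=o(r)$ and $d+\log r=o(r\gamma)$. By (S.2)–(S.4), with probability approaching one,

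$$\tilde\omega_k/\tilde\omega_B\le e^{-r\gamma/2}\quad\text{and}\quad\hat\omega_k/\hat\omega_B\le e^{-n\gamma/2}\quad\text{for all }k\in\mathcal V.$$

The first inequality shows that $\mathcal M_B$ has a smaller criterion value than every model in $\mathcal V$. Summing both inequalities over at most $2^d$ models gives the bound on the weights. $\square$

### S.1.4 Proof of Theorem 2

*Proof.* The function $\ell$ is always concave. For large $n$, it is $\lambda$-strongly concave on every $\Lambda_l$ with probability at least $1/2$. Hence $\bar\ell$ is $\lambda/2$-strongly concave on every $\Lambda_l$. For $l\in\mathcal U^c$, the point $\beta_0$ lies in $\Lambda_l$ and maximizes $\bar\ell$ there. Each covered $\Lambda_k$ lies in such a $\Lambda_l$, so

$$R(\beta)\ge\tfrac\lambda4\|\beta-\beta_0\|^2\quad\text{on every covered }\Lambda_k. \tag{S.5}$$

Apply Proposition 1 with $J=S$ and $a=\lambda/16$, and put $\eta=\hat\eta+\tilde\eta$. On the same sets,

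$$|\hat R-R|\le\tfrac12R+\hat\eta,\qquad |\tilde R-R|\le\tfrac12R+\eta. \tag{S.6}$$

By (S.1), the variables $G_i^2\|x_{iS}\|^2/s$ have bounded moments of order $3/2$. Since $w_i\le1/\rho$, the weak law of large numbers gives $v(S)\le cs$ with probability approaching one. Also $\hat\eta=O_P(s/n)=o_P(s/r)$. By Markov's inequality and (S.4), both $\eta$ and $p_B/r$ are $O_{P|\mathcal F_n}(s/r)$.

For covered $k$, (S.6) and (S.3) give

$$R(\tilde\beta_k)\le2\tilde R(\tilde\beta_k)+2\eta\le\frac2r\Big(p_B+\log\frac1{\tilde\omega_k}\Big)+2\eta.$$

There are at most $2^s$ covered models. Treating the remaining weight as one more atom, the entropy bound gives $\sum_{k\notin\mathcal N}\tilde\omega_k\log(1/\tilde\omega_k)\le\log(2^s+1)\le2s$. The same reasoning applies to the full data, so

$$\sum_{k\notin\mathcal N}\tilde\omega_kR(\tilde\beta_k)\le\frac{2p_B+4s}r+2\eta,\qquad \sum_{k\notin\mathcal N}\hat\omega_kR(\hat\beta_k)\le\frac{6s}n+2\eta.$$

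For the mixed term in (2), use $\tilde R(\tilde\beta_k)\le\tilde R(\hat\beta_k)$ and (S.6) to obtain

$$R(\tilde\beta_k)\le2\tilde R(\hat\beta_k)+2\eta\le3R(\hat\beta_k)+4\eta.$$

By (S.5), the covered models thus contribute $O_{P|\mathcal F_n}(s/r)$ to (2). By Theorem 1, the others contribute at most $8C^2/r$ with probability approaching one. This proves (2). Jensen's inequality and the triangle inequality give the bound on $\|\tilde\beta-\hat\beta\|$. $\square$

### S.1.5 Proof of Theorem 3

*Proof.* We have $\mathcal L(\beta)=\mathcal L(\beta_0)+\hat R(\beta)$. By (2), (S.1) and (S.2), the three losses in (3) differ from one another by $O_P(\sqrt{d/r})=o_P(|\zeta|)$. Since $\hat{\mathcal L}(\hat\omega)\ge\zeta$, it remains to check that $\zeta>0$ with probability approaching one.

Let $\beta^\dagger$ minimize $R$ on $K$. The variable $\exp\{-n\mathcal L(\beta^\dagger)\}$ is a likelihood ratio with mean one, so $\operatorname{pr}\{\mathcal L(\beta^\dagger)<-t/n\}\le e^{-t}$. Hence

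$$\zeta\ge\mathcal L(\beta^\dagger)-2\sup_K|\hat R-R|\ge-O_P(\sqrt{d/r}).$$

Together with $\sqrt{d/r}=o_P(|\zeta|)$, this gives $\operatorname{pr}(\zeta>0)\to1$. $\square$

### S.1.6 Proof of Corollary 1

*Proof.* By (4), $n^{-1}\sum_i\|x_i\|^6=\sum_i\pi_iw_i\|x_i\|^6=O_P(L)$. The diagonal entries in Assumption 3 at $\beta=0$ give, with probability approaching one,

$$\lambda d\le\ddot\psi(0)\,\frac1n\sum_i\|x_i\|^2=O_P(L^{1/3}).$$

Thus $d=O(L^{1/3})$. If $\mathcal U$ is nonempty, then $m\ge2$ and each growth condition gives $L^2/r\to0$. So $d/r\to0$, and a gap bounded away from zero implies separation.

Part (a) follows from Theorem 2, since $s\le m_cq_{(L)}$ and $s\le d=O(L)$. Part (b) follows from Theorem 3, since $d=O(L^2)$. Part (c) follows from Theorem 1 with $\mathcal V=\mathcal U$ and Markov's inequality. $\square$

It remains to check that YWA's Assumption 4 implies ours. For some $\delta>0$, it states that $n^{-1}\sum_iw_i^{1+\delta}X_i=O_P(1)$ when $X_i$ is $y_i^6$, $g_1(x_i)$, $g_2(x_i)$ or $|u^{\mathrm T}x_i|^9$, uniformly over unit vectors $u$. Their envelope $g_2$ exceeds $\ddot\psi^6(0)>0$, so $X_i=1$ is also allowed. Now average over $i$ and sum over $j\in J$ in

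$$w_iG_i^2x_{ij}^2\le G_i^2x_{ij}^2+w_i^{1+\delta}(1+G_i^6+|x_{ij}|^9).$$

## S.2 Proof of Proposition 2

In both examples, the population score of $\mathcal M_k$ vanishes at the coordinate vector $e_k$, and $\bar\ell(e_1)=\bar\ell(e_2)$ by symmetry. Assumptions 1–3 are checked below. Apply (S.4)–(S.6) to the candidate set consisting of $\mathcal M_k$ alone. Since $\tilde R(\tilde\beta_k)\le0$ for that set,

$$\tilde\beta_k=e_k+O_P(r^{-1/2}),\qquad r\{\ell^*(\tilde\beta_k)-\ell^*(e_k)\}=O_P(1),\qquad p_k=O_P(1).$$

The full-data analogues hold with $n$ in place of $r$. Let $z_i$ be the value of $f_{e_1}-f_{e_2}$ at observation $i$. Then

$$\log\frac{\tilde\omega_1}{\tilde\omega_2}=\sum_{j=1}^rw_{I_j}z_{I_j}+O_P(1),\qquad \log\frac{\hat\omega_1}{\hat\omega_2}=\sum_{i=1}^nz_i+O_P(1). \tag{S.7}$$

### S.2.1 The Gaussian response

The covariates are bounded and orthonormal, and the noise is standard normal. All of YWA's listed moment, eigenvalue, tail and growth conditions therefore hold.

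Here $z=y(x_1-x_2)$ has mean zero. Given $(\mathcal F_n,\pi)$, the terms $w_{I_j}z_{I_j}$ are independent and identically distributed with mean $O_P(n^{-1/2})=o_P(r^{-1/2})$. Their second moment is at least $(n^{-1}\sum|z_i|)^2$, and their third absolute moment is at most $\rho^{-2}n^{-1}\sum|z_i|^3$. By the Berry–Esseen theorem, their sum exceeds $r^{1/4}$ with conditional probability tending to $1/2$. It is below $-r^{1/4}$ with the same limiting probability.

By (S.7), the underfitted model is selected with conditional probability tending to $1/2$. Moreover, the conditional law of $\tilde\beta$ tends to the uniform law on $\{e_1,e_2\}$. The vector $\hat\beta$ is fixed given $\mathcal F_n$ and lies at distance at least $1/\sqrt2$ from one of these points. Hence

$$\operatorname{pr}(\|\tilde\beta-\hat\beta\|\ge1/2\mid\mathcal F_n)\ge1/2-o_P(1).$$

### S.2.2 The count response

*The family.* The ratio

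$$P_\theta(y+1)/P_\theta(y)=\exp(\theta-3y^2-3y-1)$$

decreases in $y$. Let $\phi(\theta)=-\log P_\theta(\nu)=\psi(\theta)-\nu\theta+\nu^3$, which is convex. If $M>0$ and $|\theta-\tau|\le3\nu-M$, then

$$P_\theta(\nu\pm t)\le e^{-Mt}P_\theta(\nu)\quad(t=1,2,\dots),\qquad 0\le\phi(\theta)\le\frac2{e^M-1}. \tag{S.8}$$

At $\theta=\tau\pm3\nu$, a neighbour of $\nu$ is as likely as $\nu$, so $\phi>\log2$. Taking $M=2$ shows that $\theta_\pm$ exist in $(\tau-3\nu,\tau+3\nu)$, each within distance $2$ of its endpoint. At $\theta=\tau$, both neighbouring ratios equal $e^{-3\nu}$, so $P_\tau(y\ne\nu)\asymp e^{-3\nu}$.

*The assumptions.* The ratio above is at most $e^{-1}$ once $y\ge|\theta|^{1/2}$. Hence $E_\theta y^j=O\{(1+|\theta|)^{j/2}\}$ for each $j$. It follows that $\theta^\circ$ exists for large $n$ and equals $1+O(\alpha\nu^3)$. It also follows that $c(1+\|x\|)^6$ serves for all the envelopes in YWA's Assumption 2.

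We have $E\|x\|^9+Ey^6=O(1+\alpha\nu^{18})=O(1)$. In the matrices of YWA's Assumption 3, type I gives a positive definite limit and the other types contribute $O(\alpha\nu^6)\to0$. The population optima $e_k$ are interior, and YWA's Assumption 6 holds with $\kappa=12$.

*The subsample weights.* Since $\phi(\theta_-)=\phi(\theta_+)$, we have $z=\pm(\theta_+-\theta_-)(y-\nu)$ on type III and $z=0$ otherwise. A positive fraction of the data is of type I with $y=0$, where $|f_{\check\beta}|=\psi(\check\beta^{\mathrm T}x)$ is bounded away from zero. Therefore (1) gives $n\pi_i\le O_P(1)\,\nu^2(y_i+\nu)$ uniformly in $i$. By (S.8) and $r\asymp e^{2\nu}$,

$$r\sum_i\pi_i\mathbf 1(z_i\ne0)=O_P(r\nu^3e^{-3\nu})=o_P(1).$$

With probability approaching one, the subsample thus contains no nonzero $z_i$. By (S.7), both $\tilde\omega_k$ are bounded away from zero in probability.

*The full-data weights.* Since $n\alpha e^{-3\nu}\to\infty$, some $z_i$ is nonzero with probability approaching one. Flipping the sign of the first nonzero $z_i$ preserves the joint law and changes the sum. Hence the event $\mathcal E=\{\sum z_i\ne0\}$ has probability at least $1/2-o(1)$. On $\mathcal E$, we have $|\sum z_i|\ge\theta_+-\theta_-\ge6\nu-4$, and so $\min_k\hat\omega_k=O_P(e^{-6\nu})$.

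*The losses.* Let $c_0=\mathrm{KL}(P_1,P_0)>0$. Type I contributes $O(\alpha^2\nu^6)=o(\alpha)$ to the expected loss at $te_1+(1-t)e_2$, and type II contributes $\alpha c_0$. By (S.8), $\mathrm{KL}(P_\tau,P_\theta)=\phi(\theta)+o(1)$ uniformly on $[\theta_-,\theta_+]$.

By (S.1), (S.2) and Chebyshev's inequality for $\mathcal L(e_1)$, passing to empirical losses and fitted parameters adds an error $O_P(r^{-1/2})=o_P(\alpha)$. Thus, uniformly in $t\in[0,1]$, both $\tilde{\mathcal L}(t,1-t)$ and $\hat{\mathcal L}(t,1-t)$ equal

$$\alpha\Big[c_0+\tfrac12\phi\{t\theta_-+(1-t)\theta_+\}+\tfrac12\phi\{t\theta_++(1-t)\theta_-\}+o_P(1)\Big].$$

In particular $\zeta\ge\alpha\{c_0+o_P(1)\}$, so the growth condition of YWA's Theorem 3 holds.

At $t=\tilde\omega_1$, both values of $\phi$ tend to zero in probability by (S.8). At $t=\hat\omega_1$, on $\mathcal E$, both tend to $\log2$, because $|\dot\phi|=O(\nu)$ on $[\theta_-,\theta_+]$. On $\mathcal E$, both ratios in (3) therefore equal $c_0/(c_0+\log2)+o_P(1)$, and neither converges to one in probability. $\square$
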